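# When Does Privacy Have Increasing Costs? Sharp Odds-Ratio Thresholds for Dependent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Krause and Horvitz trade the utility of personal attributes against the probability that an adversary who sees them identifies the user. Their analysis needs this cost to be supermodular, which they prove for independent attributes. We ask how much dependence the property tolerates. We consider strictly positive distributions on finite domains, with each user identified with a vector of attribute values. The answer is governed by one number $\kappa$, the largest odds ratio of a pairwise max-marginal over all reweightings of individual attributes. The cost is supermodular under every reweighting if and only if $\kappa\le4$. For $\kappa<16$, revealing further attributes can shrink the marginal cost of an attribute by at most a factor that depends on $\kappa$ alone. No such factor exists from 16 on, and we determine the exact worst-case exponential rate of decay. We give a minimum-cut formula for $\kappa$ for totally positive distributions, and a local formula for binary attributes whose log-probability is a gross-substitutes function. For general Ising models, deciding whether $\kappa\le4$ is $\Pi_2^p$-complete. As an application, we obtain naive Bayes models of every size in which the cost is supermodular and the utility has genuinely diminishing returns.

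## 1. Introduction

A service that learns a user's region, age and interests can serve that user better. The same facts also help to single the user out. Krause and Horvitz (2010) treat the choice of attributes to collect as an optimization problem. They model utility as submodular, so that each further attribute helps less, and identifiability as supermodular, so that each further attribute costs more.

The two properties are proved under different assumptions. Utility is submodular if the attributes are independent given the user's intention. Identifiability is supermodular if the attributes are independent outright. These assumptions fit together poorly, because when both hold the utility is additive (Section 2.1). Diminishing returns therefore require dependent attributes, and for those the evidence for increasing costs is empirical.

We ask which dependence structures give increasing costs whatever the frequencies of the individual attribute values. For strictly positive distributions, with a user identified with the full attribute vector, we answer this exactly in terms of a *worst-case odds ratio* $\kappa$. There are two thresholds, and neither depends on the number of attributes or the sizes of their domains. The table shows the smallest fraction of an attribute's marginal cost that can remain after up to $m\ge1$ other attributes are revealed, over all distributions with $\kappa\le K$.

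| Bound $K$ | Worst-case remaining fraction |
|---|---|
| $1\le K\le4$ | $1$: the cost is supermodular |
| $4<K\le27/4$ | exactly $2/\sqrt K$ |
| $27/4<K<16$ | at least a positive constant depending only on $K$ |
| $K=16$ | tends to $0$ as $m\to\infty$ |
| $K>16$ | $(2K^{-1/4})^{m+O(\sqrt m)}$ |

The condition $\kappa\le4$ is not a weak-dependence condition. A tree of any degree satisfies it if every edge has odds ratio at most 4. So does a complete graph on binary attributes in which every edge has odds ratio $1/4$. In contrast, two attributes violate it if they are joined by enough disjoint paths of positive association, however weak.

Section 2 defines the model and $\kappa$. Section 3 presents the thresholds, and Section 4 shows how to compute $\kappa$ and when this is hard. Section 5 returns to the utility-privacy tradeoff. Section 6 reviews related work, Section 7 discusses limitations, and Section 8 concludes. Proofs are in the Appendix.

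## 2. Identifiability with Dependent Attributes

Let $V_1,\dots,V_n$ be attributes with finite domains, each of size at least two. Let $n\ge2$ and $N=\{1,\dots,n\}$. **Throughout, the joint distribution $P$ of the attributes is strictly positive, and the user is $Y=(V_1,\dots,V_n)$.** The second assumption is also made by Krause and Horvitz (2010, Theorem 3.2). We keep the request fixed and omit it from the notation.

### 2.1 Utility and Cost

The utility of $A\subseteq N$ is the information gain $U(A)=H(X)-H(X\mid V_A)$ about the intention $X$. If the attributes are independent both marginally and given $X$, then
$$U(A)=H(V_A)-H(V_A\mid X)=\sum_{k\in A}\big[H(V_k)-H(V_k\mid X)\big],$$
which is additive.

For an assignment $\mathbf a$ to some of the attributes, the *max-marginal* $M(\mathbf a)$ is the largest probability of a full assignment extending $\mathbf a$. The *maxprob* cost is the success probability of an adversary who sees $V_A$ and guesses $Y$:
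$$I(A)=\sum_{\mathbf a}P(\mathbf a)\max_yP(y\mid\mathbf a)=\sum_{\mathbf a}M(\mathbf a).$$
The marginal cost of $i\notin A$ is
$$\Delta_i(A)=I(A\cup\{i\})-I(A)=\sum_{\mathbf a}\Big[\sum_sM(\mathbf a,s)-\max_sM(\mathbf a,s)\Big]>0,\tag{2.1}$$
where $s$ ranges over the values of $V_i$. We measure supermodularity by the ratio
$$\beta(P)=\min_{A\subseteq B,\ i\notin B}\frac{\Delta_i(B)}{\Delta_i(A)}\le1.$$
Thus $I$ is supermodular exactly when $\beta(P)=1$.

### 2.2 Reweighting and Side Information

A *reweighting* of $P$ is a distribution
$$P^h(v)\propto P(v)\exp\sum_kh_k(v_k),$$
where the $h_k$ are real functions. Reweighting changes the frequencies of attribute values and preserves all interactions among attributes. It also models side information: an adversary who receives an independent noisy hint about each attribute has a posterior of this form.

Reweighting preserves independence. The theorem of Krause and Horvitz thus says that one dependence structure gives increasing costs under all reweightings. We seek all structures that do so.

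### 2.3 The Worst-Case Odds Ratio

For $i\ne j$, let $M^h(s,t)$ be the max-marginal of $(V_i,V_j)=(s,t)$ under $P^h$. Define
$$\kappa_{ij}=\sup_h\ \max_{s,s',t,t'}\frac{M^h(s,t)\,M^h(s',t')}{M^h(s,t')\,M^h(s',t)},\qquad\kappa(P)=\max_{i\ne j}\kappa_{ij}.\tag{2.2}$$
For two binary attributes, $\kappa$ is the usual odds ratio or its reciprocal, whichever is larger. For independent attributes it is 1.

Two facts will be used repeatedly. First, $\kappa(P^h)=\kappa(P)$. Second, the ratio in (2.2) remains at most $\kappa_{ij}$ if other attributes are fixed, or restricted to subsets of their domains. To see this, make $h$ so negative on the excluded values that no maximum is attained there.

## 3. Properties of the Identifiability Cost

### 3.1 Exact Supermodularity

Our first result characterizes the dependence structures with increasing costs.

**Theorem 3.1.** *For every strictly positive $P$,*
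$$\inf_h\beta(P^h)\le\min\Big\{1,\frac2{\sqrt{\kappa(P)}}\Big\},$$
*with equality whenever $\kappa(P)\le27/4$. In particular, the maxprob cost is supermodular under every reweighting of $P$ if and only if $\kappa(P)\le4$.*

### 3.2 Approximate Supermodularity

Above 4, revealing one attribute can shrink the marginal cost of another by the factor $2/\sqrt\kappa$. One might expect such losses to compound. Below a second threshold they do not.

Let $\Gamma_m(K)$ be the infimum of $\Delta_i(B)/\Delta_i(A)$ over all $n$, all domains, all strictly positive $P$ with $\kappa(P)\le K$, and all $A\subseteq B\not\ni i$ with $|B\setminus A|\le m$.

**Theorem 3.2.** *For every $m\ge1$:*

1. *If $1\le K\le27/4$, then $\Gamma_m(K)=\min\{1,2/\sqrt K\}$.*
2. *If $4<K<16$, then*
$$\Gamma_m(K)\ge2^{-(\ln K)^2/(8\ln(16/K))}.$$
*Also, $\Gamma_m(9)\ge1/2$.*
3. *If $K\ge16$, then*
$$K^{-\sqrt m/3}\,\big(2K^{-1/4}\big)^m\le\Gamma_m(K)\le\frac3{\sqrt m}\,\big(2K^{-1/4}\big)^m.$$

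*Hence the condition $\kappa(P)\le K$ bounds $\beta(P)$ away from zero if and only if $K<16$. The upper bounds are witnessed by binary attributes forming a star.*

### 3.3 Bounding Marginal Costs with Potentials

For a binary attribute, (2.1) is a sum of terms $\min\{u,v\}$, where $u$ and $v$ are the max-marginals of its two values. Revealing another attribute splits each pair $(u,v)$ into several pairs. The sum of minima can decrease under a split, so we track a nearby quantity that behaves better.

Let $K\ge1$ and $0<\gamma,c\le1$. Call $\psi:(0,\infty)^2\to(0,\infty)$ a *$(K,\gamma,c)$-potential* if $\gamma\min\{u,v\}\le\psi(u,v)\le\min\{u,v\}$ and
$$\psi(u,v')+\psi(u',v)\ge c\,\psi(u,v)\quad\text{whenever }u'\le u,\ v'\le v,\ u'v'\ge uv/K.\tag{3.1}$$

**Lemma 3.3.** *If a $(K,\gamma,c)$-potential exists and $\kappa(P)\le K$, then $\Delta_i(B)\ge\gamma\,c^{|B\setminus A|}\Delta_i(A)$ for all $A\subseteq B\not\ni i$.*

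The factor $\gamma$ is paid only once, so a potential with $c=1$ gives a bound that is independent of $n$. We use two families.

**Lemma 3.4.** *If $4\le K\le27/4$ and $\gamma=2/\sqrt K$, then $\min\{u,v,\gamma\sqrt{uv}\}$ is a $(K,\gamma,1)$-potential.*

**Lemma 3.5.** *For $K\ge1$ and $p>0$, the function $(u^{-p}+v^{-p})^{-1/p}$ is a $(K,2^{-1/p},c)$-potential with*
$$c=\min\Big\{1,\ 2\Big(\frac{1+K^{p/2}}2\Big)^{-1/p}\Big\}.$$

Lemma 3.5 accounts for both thresholds. It gives $c=1$ exactly when $K\le(2^{p+1}-1)^{2/p}$. This bound tends to 4 as $p\to\infty$, where the potential becomes the minimum. It tends to 16 as $p\to0$, where the rescaled potential becomes the geometric mean.

## 4. Computing the Worst-Case Odds Ratio

Definition (2.2) involves infinitely many reweightings. For several families of models they can be eliminated.

### 4.1 Cuts

For a set $Z$ of variables with complement $\bar Z$, let $\chi(Z)$ be the least constant such that
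$$P(x)P(y)\le\chi(Z)\,P(x_Z,y_{\bar Z})\,P(y_Z,x_{\bar Z})\quad\text{for all }x,y.$$

**Lemma 4.1.** *If $i\in Z$ and $j\notin Z$, then $\kappa_{ij}\le\chi(Z)$. This remains true if $\chi(Z)$ is computed in a larger model with finitely many hidden discrete variables, some of which may belong to $Z$.*

In a pairwise Markov network, $\chi(Z)$ is at most the product of the largest odds ratios of the edge factors that cross the cut. For a tree whose nodes are all attributes, $\kappa(P)$ is therefore the largest odds ratio of an edge. The matching lower bound comes from fixing all attributes outside that edge.

### 4.2 Positive Dependence

Suppose each domain is totally ordered. A distribution is *totally positive* (MTP$_2$) if $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$ for all $x,y$ (Karlin & Rinott, 1980). Let $v^Z$ take the top value on $Z$ and the bottom value elsewhere. For these distributions the best cut bound is exact.

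**Theorem 4.2.** *If $P$ is totally positive, then*
$$\kappa_{ij}=\min_{Z:\ i\in Z,\ j\notin Z}\frac{P(v^\emptyset)\,P(v^N)}{P(v^Z)\,P(v^{\bar Z})}.$$

The logarithm of the ratio is submodular in $Z$. Given access to unnormalized probabilities, $\kappa(P)$ can thus be found with $\binom n2$ submodular minimizations.

For example, consider an Ising model on $\sigma\in\{\pm1\}^n$,
$$P(\sigma)\propto2^{f(\sigma)},\qquad f(\sigma)=\sum_{k<l}J_{kl}\sigma_k\sigma_l.\tag{4.1}$$
If all $J_{kl}\ge0$, then $\log_2\kappa_{ij}$ is four times the minimum $J$-weight of a cut separating $i$ from $j$. The cost is supermodular under all reweightings exactly when every two attributes are separated by a cut of weight at most $1/2$.

### 4.3 Negative Dependence

Identify binary attribute vectors with subsets of $N$. A function $f$ is *gross substitutes*, or M$^\natural$-concave (Murota & Shioura, 1999; Fujishige & Yang, 2003), if for all sets $E,F$ and all $i\in E\setminus F$,
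$$f(E)+f(F)\le\max\Big\{f(E-i)+f(F+i),\ \max_{k\in F\setminus E}\big[f(E-i+k)+f(F+i-k)\big]\Big\}.\tag{4.2}$$
Dependence of this kind does not accumulate along paths.

**Theorem 4.3.** *If the attributes are binary and $\ln P$ is gross substitutes, then*
$$\kappa_{ij}=\max_{T\subseteq N\setminus\{i,j\}}\frac{P(T+i)\,P(T+j)}{P(T)\,P(T+i+j)}.$$

Consider $P(T)\propto\theta^{\binom{|T|}2}$. For $\theta\le1$, Theorem 4.3 gives $\kappa=1/\theta$ for every $n$. For $\theta\ge1$, Theorem 4.2 gives $\kappa=\theta^{n-1}$. The cost is therefore supermodular under all reweightings exactly when
$$1/4\le\theta\le4^{1/(n-1)}.$$

### 4.4 Interactions of Both Signs

In the model (4.1), let $f_D$ retain the terms with both spins in $D$. For $D\supseteq\{i,j\}$ put
$$W_D=\max_{\sigma_i=\sigma_j}f_D-\max_{\sigma_i\ne\sigma_j}f_D.$$

**Theorem 4.4.** *For every Ising model (4.1), $\log_2\kappa_{ij}=2\max_D|W_D|$. Given rational weights $J$, it is $\Pi_2^p$-complete to decide whether the maxprob cost is supermodular under all reweightings.*

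Unless the polynomial hierarchy collapses, neither the property nor its failure has short certificates in general.

## 5. Optimizing the Utility-Privacy Tradeoff

Let $S$ be a nonnegative additive sensitivity cost, let $\lambda\ge0$, and put
$$F_\lambda(A)=U(A)-\lambda\big[I(A)-I(\emptyset)+S(A)\big].$$
This is the objective of Krause and Horvitz, shifted so that $F_\lambda(\emptyset)=0$.

### 5.1 Diminishing Returns Together with Increasing Costs

Suppose the attributes are independent given a finite-valued intention $X$. Then $U$ is nondecreasing and submodular (Krause & Guestrin, 2005). Call attribute $k$ *$K$-moderate* if
$$P(s\mid x)\,P(s'\mid x')\le K\,P(s\mid x')\,P(s'\mid x)$$
for all values $s,s'$ of $V_k$ and all intentions $x,x'$.

**Corollary 5.1.** *If all attributes but at most one are $K$-moderate, then $\kappa(P)\le K$. For $K=4$, the cost is supermodular and $F_\lambda$ is submodular for every $\lambda\ge0$. The constant 4 cannot be increased, even if all attributes are $K$-moderate.*

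For instance, let $X$ be a uniform bit and let each attribute agree with it independently with probability $2/3$. The corollary applies for every $n$. The utility is far from additive for large $n$, since all attributes have the same positive utility and $U\le1$.

Whenever $F_\lambda$ is also nonnegative, the $1/2$-approximation algorithm of Buchbinder, Feldman, Naor, and Schwartz (2015) applies to these models.

### 5.2 Online Bounds

Krause and Horvitz certify solutions with an online bound that uses supermodularity. A version of it holds throughout the range $\kappa<16$.

**Corollary 5.2.** *Let $U$ be nondecreasing and submodular, let $\kappa(P)\le K<16$, and let $\beta>0$ be a lower bound on $\Gamma_m(K)$ from Theorem 3.2. Then for every $A'$,*
$$\max_AF_\lambda(A)\le U(A')+\sum_{i\notin A'}\max\Big\{0,\ U(A'+i)-U(A')-\lambda\big[\beta\Delta_i(\emptyset)+S(\{i\})\big]\Big\}.$$

The same constant helps an adversary who buys attributes at nonnegative additive prices $\pi$. Put $G=I-I(\emptyset)$ and let $A^*$ maximize $G-\pi$. El Halabi and Jegelka (2020, Corollary 1) show that if $G$ is nondecreasing with supermodularity ratio at least $\beta$, then $O(n^2(1+\pi(N))^2/\varepsilon^2)$ evaluations suffice to find $A$ with
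$$G(A)-\pi(A)\ge\beta G(A^*)-\pi(A^*)-\varepsilon.$$
For $\kappa\le K<16$, Theorem 3.2 makes this $\beta$ independent of $n$.

## 6. Related Work

### 6.1 Identifiability and Informational Complements

The closest result is Theorem 3.2 of Krause and Horvitz (2010), which is the case $\kappa=1$ of our Theorem 3.1. The maxprob cost is known in quantitative information flow as posterior Bayes vulnerability (Smith, 2009).

Signals whose value is supermodular are called *complements*. Börgers, Hernando-Veciana, and Krähmer (2013) study complementarity across all decision problems. Chen and Waggoner (2016) fix the decision problem, and prove that independent signals are complements when the associated Bregman divergence is jointly convex. Shah, Mandal, and Azhar (2026) show that a signal that never changes the optimal decision complements every other signal, under arbitrary correlation. The easy case in our proof of Lemma 3.3 reflects the same phenomenon. Our thresholds concern the other case, in which the best guess changes. We know of no earlier characterization, or bound independent of $n$, for this cost under dependence.

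### 6.2 Approximate Supermodularity

The quantity $1-\beta$ is the generalized curvature of Bian, Buhmann, Krause, and Tschiatschek (2017). El Halabi and Jegelka (2020) give algorithms whose guarantees depend on it. Srivastava and Teng (2026) analyze submodular maximization under a supermodular constraint of bounded curvature. For regression, Das and Kempe (2011) derive approximate submodularity from spectral properties of the covariance matrix. Theorem 3.2 plays a similar role for identifiability.

### 6.3 Measures of Dependence

Identifying a dependence structure with a class of reweightings is standard for discrete copulas (Geenens, 2020). The quantity $\ln\chi(Z)$ is the projective diameter of Birkhoff (1957). Controlling pairwise influence under all conditionings is the idea behind spectral independence (Anari, Liu, & Oveis Gharan, 2020), which concerns ordinary marginals and aggregates influence over many variables. The connection between ferromagnetic ground states and cuts is classical (Picard & Ratliff, 1975). The geometric mean that appears at our second threshold is the one in the Bhattacharyya bound for hypothesis testing.

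## 7. Discussion

Theorem 3.1 characterizes supermodularity under *all* reweightings. A particular distribution with $\kappa>4$ may still have a supermodular cost. Strict positivity also matters: our results apply to population models, and not to raw empirical tables with empty cells. We make no claim about the search logs of Krause and Horvitz, or about their other loss functions. Evaluating $I$ is a separate problem, and the algorithms cited in Section 5 assume that it can be done.

Two quantitative questions remain open. We have not determined the exact value of $\inf_m\Gamma_m(K)$ for $27/4<K<16$. For $K\ge16$, our bounds on $\Gamma_m(K)$ differ by a factor $e^{O(\sqrt m)}$.

## 8. Conclusions

For strictly positive attribute distributions, identifiability has increasing costs under every reweighting exactly when the worst-case odds ratio is at most 4. A bound on that ratio gives an approximate version, uniform in the number of attributes, exactly when the bound is below 16. These results place the structure proposed by Krause and Horvitz on models in which both diminishing returns and increasing costs actually occur.

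## Appendix A. Proofs

*Proof of Lemma 3.3.* Fix an assignment $\mathbf a$ to $A$, and let $s^*$ maximize $M(\mathbf a,s)$. For $s\ne s^*$ and $C\subseteq B\setminus A$, define
$$\Psi_s(C)=\sum_{\mathbf b}\psi\big(M(\mathbf a,\mathbf b,s^*),\,M(\mathbf a,\mathbf b,s)\big),$$
where $\mathbf b$ ranges over the assignments to $C$. Then $\Psi_s(\emptyset)\ge\gamma M(\mathbf a,s)$.

We claim that $\Psi_s(C+j)\ge c\,\Psi_s(C)$ for $j\in B\setminus(A\cup C)$. Fix $\mathbf b$ and put $u=M(\mathbf a,\mathbf b,s^*)$ and $v=M(\mathbf a,\mathbf b,s)$. Let these maxima be attained with $V_j=t$ and $V_j=t'$, respectively.

If $t=t'$, the term of $\Psi_s(C+j)$ indexed by $(\mathbf b,t)$ equals $\psi(u,v)$. Otherwise the terms indexed by $(\mathbf b,t)$ and $(\mathbf b,t')$ are $\psi(u,v')$ and $\psi(u',v)$, where
$$v'=M(\mathbf a,\mathbf b,s,t)\le v,\qquad u'=M(\mathbf a,\mathbf b,s^*,t')\le u.$$
By Section 2.3, $uv\le Ku'v'$, so (3.1) applies. Summing over $\mathbf b$ proves the claim. Hence
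$$\sum_{s\ne s^*}\Psi_s(B\setminus A)\ge\gamma\,c^{|B\setminus A|}\sum_{s\ne s^*}M(\mathbf a,s).\tag{A.1}$$

For any positive numbers $(z_s)$ we have
$$\sum_{s\ne s^*}\min\{z_{s^*},z_s\}\le\sum_sz_s-\max_sz_s.$$
Indeed, bound the term of a maximizer $s\ne s^*$, if there is one, by $z_{s^*}$, and every other term by $z_s$. Since $\psi\le\min$, the left side of (A.1) is at most
$$\sum_{\mathbf b}\Big[\sum_sM(\mathbf a,\mathbf b,s)-\max_sM(\mathbf a,\mathbf b,s)\Big].$$
Sum over $\mathbf a$ and use (2.1). ∎

*Proof of Lemma 3.4.* The bounds on $\psi$ follow from $\sqrt{uv}\ge\min\{u,v\}$. If $\psi(u,v')=u$ or $\psi(u',v)=v$, then (3.1) is immediate. Otherwise $\psi(u,v')\in\{v',\gamma\sqrt{uv'}\}$ and $\psi(u',v)\in\{u',\gamma\sqrt{u'v}\}$. The arithmetic-geometric mean inequality gives
$$v'+u'\ge2\sqrt{uv/K}=\gamma\sqrt{uv},$$
$$\gamma\sqrt{uv'}+\gamma\sqrt{u'v}\ge2K^{-1/4}\gamma\sqrt{uv}\ge\gamma\sqrt{uv},$$
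$$v'+\gamma\sqrt{u'v}\ge3\Big(\frac{\gamma^2u'v'v}4\Big)^{1/3}\ge\Big(\frac{27}{4K}\Big)^{1/3}v^{1/3}\big(\gamma\sqrt{uv}\big)^{2/3}.$$
Each right side is at least $\psi(u,v)$. The fourth case is symmetric to the third. ∎

*Proof of Lemma 3.5.* The bounds on $\psi$ are clear. By homogeneity assume $\psi(u,v)=1$, so that $x=u^{-p}$ and $y=v^{-p}$ satisfy $x+y=1$. Choose $\xi,\eta\ge0$ with
$$\psi(u,v')^{-p}=\cosh^2\xi,\qquad\psi(u',v)^{-p}=\cosh^2\eta.$$
Then
$$(v')^{-p}=y\cosh^2\xi+x\sinh^2\xi,\qquad(u')^{-p}=x\cosh^2\eta+y\sinh^2\eta.$$
The hypothesis of (3.1) and the Cauchy-Schwarz inequality give
$$K^pxy\ge(u'v')^{-p}\ge xy\,(\cosh\xi\cosh\eta+\sinh\xi\sinh\eta)^2.$$
Thus $\cosh(\xi+\eta)\le K^{p/2}$.

Let $w=\psi(u,v')$ and $\tau=w+\psi(u',v)$. We must show $\tau\ge c$, so we may assume $\tau\le1$. With $g(z)=\operatorname{arccosh}(z^{-p/2})$, we have $\xi+\eta=g(w)+g(\tau-w)$. For $0<z<1$,
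$$-g'(z)=\frac p{2\sqrt{z(1-z)k(z)}},\qquad k(z)=\frac{1-z^{p+1}}{1-z}-1.$$
The function $k$ is positive and increasing, because $z^{p+1}$ is convex. If $z<\tau/2$ and $\tilde z=\tau-z$, then $z<\tilde z\le1-z$, and so $z(1-z)\le\tilde z(1-\tilde z)$. It follows that $g'(z)\le g'(\tilde z)$. Therefore $g(z)+g(\tau-z)$ is smallest at $z=\tau/2$, and
$$K^{p/2}\ge\cosh\big(2g(\tau/2)\big)=2(\tau/2)^{-p}-1.$$
Solving for $\tau$ gives $\tau\ge c$. ∎

*Proof of Theorem 3.1.* If $\kappa(P)\le27/4$, apply Lemmas 3.3 and 3.4 to $P^h$ with $K=\max\{4,\kappa(P)\}$. This gives the lower bound needed for equality.

For the upper bound assume $\kappa(P)>4$. Choose $i,j,h$ and values for which the ratio in (2.2) equals some $R>4$. Changing $h_i$ and $h_j$ scales the rows and columns of the table $M^h(\cdot,\cdot)$ arbitrarily. Up to normalization, we can make the chosen $2\times2$ block equal to
$$\begin{pmatrix}1&R^{-1/2}\\R^{-1/2}&1\end{pmatrix}$$
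and let all other entries tend to zero. By (2.1), $\Delta_i(\{j\})/\Delta_i(\emptyset)\to2/\sqrt R$. Now let $R$ approach $\kappa(P)$. ∎

*Proof of Theorem 3.2.* *Lower bounds.* Part 1 follows from Lemmas 3.3 and 3.4, taking $K=4$ in the lemmas when $K<4$. For the other parts put $\ell=\ln K$. Since $\cosh z\le e^{z^2/2}$,
$$2\Big(\frac{1+K^{p/2}}2\Big)^{-1/p}=2K^{-1/4}\cosh(p\ell/4)^{-1/p}\ge2K^{-1/4}e^{-p\ell^2/32}.$$
Now apply Lemmas 3.3 and 3.5.

- For $4<K<16$, the choice $p=8\ln(16/K)/\ell^2$ gives $c=1$ and the stated value of $\gamma=2^{-1/p}$.
- For $K=9$, the choice $p=1$ gives $c=1$ and $\gamma=1/2$.
- For $K\ge16$, the choice $p=4/(\ell\sqrt m)$ gives
$$\gamma c^m\ge(2K^{-1/4})^m\exp\Big(-\Big(\frac{\ln2}4+\frac18\Big)\ell\sqrt m\Big),$$
and $(\ln2)/4+1/8<1/3$.

*Upper bounds.* Let $r=\sqrt K$. Let $V_i$ be a uniform bit, and let $B$ consist of $m$ bits that agree with it independently with probability $r/(1+r)$. Each edge of this star has odds ratio $K$, so $\kappa\le K$ by Lemma 4.1. From (2.1),
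$$\frac{\Delta_i(B)}{\Delta_i(\emptyset)}=\sum_{k=0}^m\binom mk\,r^{-\max\{k,m-k\}}.$$
For $m=1$ this is $2/\sqrt K$. Since $\Gamma_m\le\Gamma_1\le1$, part 1 follows. For $r\ge4$ the sum is at most
$$\binom m{\lfloor m/2\rfloor}r^{-m/2}\frac2{1-1/r}\le\frac{2^m}{\sqrt m}\,K^{-m/4}\cdot\frac83.\qquad∎$$

*Proof of Lemma 4.1.* Reweighting does not change $\chi(Z)$. Let $x$ and $y$ attain $M^h(s,t)$ and $M^h(s',t')$. The assignments $(x_Z,y_{\bar Z})$ and $(y_Z,x_{\bar Z})$ extend $(s,t')$ and $(s',t)$. Hence the ratio in (2.2) is at most $\chi(Z)$.

If there are hidden variables, first sum the inequality defining $\chi(Z)$ over the hidden parts of $x$ and $y$. Exchanging the coordinates in $\bar Z$ permutes these pairs of hidden assignments. The same inequality therefore holds for the marginal distribution of the attributes. ∎

*Proof of Theorem 4.2.* Write $f=\ln P$ with two arguments, for $Z$ and $\bar Z$. Let $\bot$ and $\top$ denote the least and greatest assignments to either block. Total positivity gives
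$$\begin{aligned}
f(a,b)+f(\top,\bot)&\le f(\top,b)+f(a,\bot),\\
f(a',b')+f(\bot,\top)&\le f(a',\top)+f(\bot,b'),\\
f(\top,b)+f(a',\top)&\le f(\top,\top)+f(a',b),\\
f(a,\bot)+f(\bot,b')&\le f(a,b')+f(\bot,\bot).
\end{aligned}$$
Adding these shows that $\chi(Z)$ equals the ratio in the theorem. Lemma 4.1 now gives the upper bound on $\kappa_{ij}$.

For the lower bound, restrict every attribute in $N'=N\setminus\{i,j\}$ to its top and bottom values. Put $\phi(Z)=\ln P(v^Z)$ and
$$\mu=\max_{T\subseteq N'}\big[\phi(T+i)+\phi((N'\setminus T)+j)\big].$$
The discrete separation theorem (Frank, 1982) states that if a supermodular function lies below a submodular one, then some modular function, possibly with a constant term, lies between them. So there is a modular $\rho$ with
$$\phi(T+i)\le\rho(T)\le\mu-\phi((N'\setminus T)+j)\quad\text{for all }T\subseteq N'.$$
Reweight $v^Z$ by $e^{-\rho(Z\cap N')}$. Since $\rho(T)+\rho(N'\setminus T)=\rho(\emptyset)+\rho(N')$, the unnormalized max-marginals of $(V_i,V_j)$ satisfy
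$$\begin{aligned}
\ln M(\top,\bot)&\le0,&\ln M(\bot,\top)&\le\mu-\rho(\emptyset)-\rho(N'),\\
\ln M(\bot,\bot)&\ge\phi(\emptyset)-\rho(\emptyset),&\ln M(\top,\top)&\ge\phi(N)-\rho(N').
\end{aligned}$$
Hence $\ln\kappa_{ij}\ge\phi(\emptyset)+\phi(N)-\mu$, as required. ∎

*Proof of Theorem 4.3.* Let $R$ be the stated maximum. Fixing the other attributes gives $\kappa_{ij}\ge R$. Applying (4.2) to $T+i+j$ and $T$ gives $R\ge1$. Both (4.2) and $R$ are unchanged by reweighting, so it suffices to bound the odds ratios of $M$ itself.

Let $E$ and $F$ attain $M(1,1)$ and $M(0,0)$. Every exchange in (4.2) produces sets of types $(0,1)$ and $(1,0)$. Hence $M(1,1)M(0,0)\le M(0,1)M(1,0)$.

Now let $E$ and $F$ attain $M(1,0)$ and $M(0,1)$. Every exchange except $k=j$ produces types $(0,0)$ and $(1,1)$. If such an exchange attains the maximum in (4.2), then $M(1,0)M(0,1)\le M(0,0)M(1,1)$. Otherwise
$$P(E)P(F)\le P(E-i+j)\,P(F+i-j)\le P(E-i+j)\,P(E).$$
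With $T=E-i$, this yields
$$M(1,0)M(0,1)\le P(T+i)P(T+j)\le R\,P(T)P(T+i+j)\le R\,M(0,0)M(1,1).\qquad∎$$

*Proof of Theorem 4.4.* *The formula.* Fix the spins outside $D$, and reweight to cancel the linear terms that they induce on $D$. Since $f_D(\sigma)=f_D(-\sigma)$, the resulting odds ratios include $2^{\pm2W_D}$. This gives the lower bound.

Conversely, fix $h$, and let $x$ and $y$ attain $M^h(s,t)$ and $M^h(-s,-t)$. Let $D$ be the set where they differ. With the other spins fixed as in $x$, we have $\log_2P^h(z)=C+f_D(z)+\langle b,z\rangle$ for some $C$ and $b$. As $y_D=-x_D$, the values at $x$ and $y$ sum to $2C+2f_D(x_D)$. Let $z$ maximize $f_D$ subject to $(z_i,z_j)=(s,-t)$. Using $z$ and $-z$,
$$\log_2M^h(s,-t)+\log_2M^h(-s,t)\ge2C+2f_D(z).$$
The logarithm of the odds ratio is thus at most $2f_D(x_D)-2f_D(z)\le2|W_D|$.

*Membership.* By Theorem 3.1, the property holds if and only if $|W_D|\le1$ for all $i,j,D$. Equivalently, for all $i,j,D,\sigma$ there is $\sigma'$ with $\sigma'_i\sigma'_j=-\sigma_i\sigma_j$ and $f_D(\sigma')\ge f_D(\sigma)-1$. This is a $\Pi_2^p$ statement.

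*Hardness.* We reduce from deciding $\forall x\,\exists y\ \varphi(x,y)$, where $\varphi$ is a 3-CNF formula (Stockmeyer, 1976). We may assume that each clause has three distinct variables. Let $x=(x_1,\dots,x_q)$.

Introduce two terminal spins $\sigma_i,\sigma_j$. By global flip symmetry we may fix $\sigma_i=+1$, which represents *true*. Replace each clause $a\vee b\vee c$ by two not-all-equal constraints, on $(a,b,z)$ and on $(\neg z,c,\textit{false})$, where $z$ is a new existential variable. Some value of $z$ satisfies both exactly when the clause holds.

Give each variable a *core* spin, and represent *false* by $-\sigma_i$. Let $E$ be the sum of $-(\ell_1\ell_2+\ell_1\ell_3+\ell_2\ell_3)$ over all constraints $(\ell_1,\ell_2,\ell_3)$. A constraint contributes $1$ if it is satisfied and $-3$ otherwise. If $E^*$ is the number of constraints, then $E\le E^*$, with equality exactly when all are satisfied.

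Add *selector* spins $t_k^+,t_k^-$ for $k\le q$. Define $f=e+g$, where
$$e=E+\sum_k\big[t_k^+(\sigma_i+x_k)+t_k^-(\sigma_i-x_k)+t_k^-(\sigma_i+\sigma_j)\big],$$
$$g=L\sum_{v\ne i,j}\sigma_v(\sigma_i+\sigma_j)-2L\sum_kt_k^+t_k^-.$$
Here $v$ ranges over all core and selector spins, and $L=2\omega$, where $\omega$ counts the unit monomials of $e$ with multiplicity. Let $n'$ be $q$ plus the number of core spins. Put
$$T=2Ln'+E(\mathbf1)-E^*,\qquad\text{so that}\qquad T\ge2Ln'-2\omega\ge2\omega.$$

First compute $W_D$ for $g$ alone. Each core spin in $D$ contributes $2L$. A selector pair contributes $2L$ if exactly one of its spins lies in $D$, and $0$ otherwise. Adding $e$ changes $W_D$ by at most $2\omega$.

Call $D$ *complete* if it contains all core spins and exactly one selector from each pair. If $D$ is not complete, then
$$-2\omega\le W_D\le2L(n'-1)+2\omega\le T.$$

A complete $D$ contains selectors $t_k^{\xi_k}$ for some $\xi\in\{\pm1\}^q$. We evaluate the two maxima in $W_D$.

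- If $\sigma_j=+1$, the all-plus assignment is optimal, since any other loses at least $4L>2\omega$ in $g_D$. Its value is $2Ln'+E(\mathbf1)+2q$.
- If $\sigma_j=-1$, then $g_D=0$, and the best value of selector $k$ contributes $|1+\xi_kx_k|$. The maximum is $E^*+2q$ if $\varphi(\xi,\cdot)$ is satisfiable, and is strictly smaller otherwise.

So $W_D=T$ if $\varphi(\xi,\cdot)$ is satisfiable, and $W_D>T$ otherwise. Hence $\max_D|W_D|\le T$ if and only if the quantified formula is true.

It remains to control pairs other than $i,j$. Let $\Omega$ be the total absolute weight of $f$. Take $R=2\Omega$ copies that share only the terminals, and divide all weights by $RT$. The quantity $W$ adds over copies, so the new model has
$$\log_2\kappa_{ij}=2\max_D|W_D|/T.$$
Every other pair contains a nonterminal spin. Cutting off that spin bounds the pair's $\log_2\kappa$ by $4\Omega/(RT)\le2$, by Lemma 4.1. The new model has polynomial size, and satisfies $\kappa\le4$ exactly when the formula is true. ∎

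*Proof of Corollary 5.1.* Treat $X$ as hidden. Every pair of attributes contains a $K$-moderate attribute $k$, and $\chi(\{k\})\le K$. Lemma 4.1 gives $\kappa(P)\le K$, and Theorem 3.1 gives the claims for $K=4$.

For sharpness let $K>4$, $a=\sqrt K/(1+\sqrt K)$ and $b=1-a$. Let $X$ be a uniform bit, and let $n$ attributes agree with it independently with probability $a$. All of them are $K$-moderate. The probability of a vector is a convex function of its number of ones. For the first two attributes, therefore,
$$M(0,0)=M(1,1)=\tfrac12(a^n+b^n),\qquad M(0,1)=M(1,0)=\tfrac12ab\,(a^{n-2}+b^{n-2}).$$
As $n\to\infty$,
$$\frac{\Delta_1(\{2\})}{\Delta_1(\emptyset)}=\frac{2M(0,1)}{M(0,0)}\longrightarrow\frac2{\sqrt K}<1.\qquad∎$$

*Proof of Corollary 5.2.* For any $A$, monotonicity and submodularity give
$$U(A)\le U(A')+\sum_{i\in A\setminus A'}\big[U(A'+i)-U(A')\big].$$
Adding the elements of $A$ one at a time gives $I(A)-I(\emptyset)\ge\beta\sum_{i\in A}\Delta_i(\emptyset)$. Substitute both bounds into $F_\lambda(A)$ and discard the negative summands. ∎
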